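\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\title{Optimal Post-Matching Two-Way Fixed Effects Estimation\\ with a Fixed Number of Matches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matched difference-in-differences estimators give each treated unit $M$ comparison units and then run a weighted two-way fixed effects regression. Liu and Vazquez-Bare (2026) derive their limits when the matches are nearest neighbors. We determine the best that any choice of matches can do. For every fixed $M$, covariate dimension and average of cohort effects, we characterize the smallest asymptotic variance over all matchings that balance the covariates, allowing cohorts to share never-treated and not-yet-treated units. We then construct a matching that attains it, with consistent standard errors. For one cohort, its variance is always strictly below the nearest-neighbor variance, and exceeds the semiparametric bound by $O(M^{-2})$ rather than by at least a multiple of $M^{-1}$. Under two-sided overlap, no bias correction is needed when the smoothness of the untreated trend exceeds half the dimension. We also show that no reweighting of the never-treated units repairs the regression that pools cohorts.
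\end{abstract}

\section{Introduction}

A common way to use covariates in difference-in-differences (DiD) is to give each treated unit $M$ similar comparison units and then fit a two-way fixed effects (2WFE) regression, counting each comparison unit as often as it was selected. Liu and Vazquez-Bare (2026), henceforth LV, study this procedure for nearest-neighbor matching. Their Theorem 1 shows that pooling treated cohorts creates an asymptotic bias. Their Theorem 3 shows that the estimator for one cohort is asymptotically normal once a matching bias is subtracted, with a variance that exceeds the semiparametric bound by at least a multiple of $1/M$. This paper asks which of these losses belong to the procedure itself, and which come from choosing nearest neighbors.

The pooling bias belongs to the procedure. If two treated cohorts have different covariate distributions, a single polynomial trend makes the pooled regression inconsistent under every nonnegative reweighting of the never-treated units (Proposition \ref{p:pool}). Effects should therefore be estimated by cohort and then averaged.

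Much of the excess variance can be removed with the same $M$ and the same regression. Our main result identifies the smallest attainable variance $V_M^*$ in a general staggered design. Theorem \ref{t:lower} shows that no matching that balances the covariates does better. Theorem \ref{t:upper} gives a matching that attains $V_M^*$. Under smoothness and overlap conditions, its matching bias is negligible in any dimension. In the setting of LV's Theorem 3 the improvement is strict for every $M$, dimension and data generating process (Corollary \ref{c:nn}). In one of their simulation designs it lowers the limiting variance by 38\%. With several cohorts, the matches must be chosen jointly, and serial correlation determines whether cohorts should share comparison units or avoid each other's.

This paper is closest to LV and to the limit theory for a fixed number of neighbors of Abadie and Imbens (2006) and Chen and Han (2024). Meng, Smith and Miratrix (2025) and Liu (2026) give inference for classes of matching procedures. Semiparametric efficiency is known when the number of neighbors diverges (Lin, Ding and Han, 2023), and when the number of matches is maximized under balance constraints (Wang and Zubizarreta, 2019). Hui and Chan (2026) improve on the nearest-neighbor variance by rematching, using weighted match counts. Trading match quality against reuse is an older idea (Hansen and Klopfer, 2006; Kallus, 2020), and Armstrong and Koles\'ar (2021) solve a finite-sample version for real-valued weights. To our knowledge, the optimal variance for a fixed number of equally weighted matches has not been determined in this literature, nor has the optimal way to share matches across cohorts.

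Several tools are borrowed. Local polynomials are used to remove matching bias by Holzmann and Meister (2024). We round by systematic sampling (Madow, 1949), after moving to a vertex of a polytope as in the cube method (Deville and Till\'e, 2004). Minimizing variance over distributions on a grid with a given mean is the dual quantization problem of Pag\`es and Wilbertz (2012).

Section \ref{s:setup} gives the assumptions and Section \ref{s:est} the estimators. Section \ref{s:asy} contains the main results, Section \ref{s:ex} two examples, and Section \ref{s:con} concludes. Proofs are in the appendices.

\section{Setup and Identification}\label{s:setup}

Unit $i$ has outcomes $Y_i=(Y_{i1},\dots,Y_{iT})'$, baseline covariates $X_i\in\mathbb{R}^q$ and an adoption date $t_i^*$ with support $\mathcal S\subset\{2,\dots,T,\infty\}$. Treatment status is $D_{it}=\1(t\ge t_i^*)$. Write $p_s=\P[t^*=s]$, $e_s(x)=\P[t^*=s|X=x]$ and $N_s=\sum_i\1(t_i^*=s)$. The untreated outcome is $Y_{it}(0)$ and the treatment effect is $\tau_{it}$.

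\begin{assumption}[Sampling and no anticipation]\label{a:1}
Units $i=1,\dots,n$ are i.i.d., and $Y_{it}=Y_{it}(0)+\tau_{it}D_{it}$.
\end{assumption}

\begin{assumption}[Conditional parallel trends]\label{a:2}
For every $t\ge2$, $\E[Y_t(0)-Y_{t-1}(0)|X,t^*]$ does not depend on $t^*$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:3}
$X$ is supported on a compact convex set $\mathcal X$ with nonempty interior, on which it has a density bounded above and away from zero. Also $e_\infty(X)\ge\eta>0$.
\end{assumption}

The researcher specifies comparisons $c=1,\dots,G$. Each consists of a treated cohort $s_c$, a contrast $a_c\in\mathbb{R}^T$ with $\sum_ta_{ct}=0$, and a pool $\mathcal P_c\subset\mathcal S\setminus\{s_c\}$. The pool contains $\infty$, and may contain any cohort that is untreated in all periods with $a_{ct}\neq0$. The target is
\[
\theta=\sum_c\theta_c,\qquad \theta_c=\E[\theta_c(X)|t^*=s_c],\qquad \theta_c(x)=\sum_{t\ge s_c}a_{ct}\E[\tau_{it}|t_i^*=s_c,X_i=x].
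\]
This covers single cohort effects and the event-time, calendar-time and overall averages of Callaway and Sant'Anna (2021), with given weights. Let $Z_{ic}=a_c'Y_i$ and $\mu_c(x)=\E[Z_c|X=x,t^*=\infty]$. Since $a_c'Y(0)$ is a combination of first differences, Assumptions \ref{a:1}--\ref{a:3} give
\begin{equation}\label{e:id}
\E[Z_c|X,t^*=g]=\mu_c(X)+\1(g=s_c)\theta_c(X),\qquad g\in\mathcal P_c\cup\{s_c\}.
\end{equation}

Let $\Sigma_g(x)$ be the covariance matrix of $(Z_c/p_{s_c})_{c\le G}$ given $X=x$ and $t^*=g$. Call a family $W=(W_g)_{g\in\mathcal S}$ of $G\times G$ matrix functions on $\mathcal X$ \emph{regular} if each $W_g$ is continuous and positive semidefinite, and $k'W_g(x)k>0$ for all $x$ and all nonzero $k\in\mathbb{R}_+^G$.

\begin{assumption}[Regularity conditions]\label{a:4}
$\E[|Y|^4|X,t^*]$ is bounded, each $\E[Z_c|X=x,t^*=g]$ is continuous in $x$, and $\Sigma$ is regular.
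\end{assumption}

The positivity requirement holds if the first differences of $Y$ have a nonsingular conditional covariance and $\sum_tta_{ct}>0$ for all $c$, as is true of any post-minus-pre contrast. For one comparison, Assumption \ref{a:4} asks of the differenced outcome what LV ask of outcome levels, with continuity replacing Lipschitz continuity.

\section{Post-Matching 2WFE Estimation}\label{s:est}

Let $U$ be a random element independent of the sample, such as random numbers or a pilot sample. Let $\mathcal D_n$ be generated by $U$ and $(X_i,t_i^*)_{i\le n}$. We first show that the failure of the pooled regression in LV's Theorem 1 does not depend on how matches are chosen.

\begin{proposition}\label{p:pool}
Fix a law of $(X,t^*)$ satisfying Assumption \ref{a:3} under which two treated cohorts have different covariate distributions. There is an outcome model satisfying Assumptions \ref{a:1} and \ref{a:2}, with polynomial trends, Gaussian errors and a constant effect $\tau$, for which the following holds. For any $\mathcal D_n$-measurable weights $w_i\ge0$ that equal one on treated units, the weighted 2WFE coefficient $\hat\tau$ on $D_{it}$, using all periods, satisfies
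\[\liminf_n\P[\hat\tau-\tau\ge1/(2T)]\ge1/2.\]
\end{proposition}

We therefore estimate each comparison separately. An \emph{$M$-matching} is a $\mathcal D_n$-measurable rule that, for each $c$, gives each unit of cohort $s_c$ exactly $M$ distinct units from the cohorts in $\mathcal P_c$. Throughout, $M$ is fixed.\footnote{All statistics are defined arbitrarily on the event, of vanishing probability, that a cohort has fewer than $M$ units.} Let $K_{ic}$ count the uses of unit $i$ in comparison $c$, and put $\iota_{ic}=\1(t_i^*=s_c)$ and $\omega_i=\iota_i-K_i/M\in\mathbb{R}^G$. The estimator and its matching bias are
\begin{equation}\label{e:est}
\hat\theta=\sum_c\hat\theta_c,\qquad \hat\theta_c=\frac1{N_{s_c}}\sum_i\omega_{ic}Z_{ic},\qquad B_n=\sum_c\frac1{N_{s_c}}\sum_i\omega_{ic}\mu_c(X_i).
\end{equation}
When $a_c$ is the mean over selected post-treatment periods minus the mean over selected pre-treatment periods, $\hat\theta_c$ is the 2WFE coefficient on those periods with unit weights $\iota_{ic}+K_{ic}/M$. This is LV's Proposition 2, whose proof uses only $\sum_iK_{ic}=MN_{s_c}$.

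A matching is \emph{balanced} if $n^{-1}\sum_i\omega_i\phi(X_i)\to_\P0$ for every polynomial $\phi$. This only asks that the matching bias vanish for polynomial trends. It holds whenever the average distance between matched units tends to zero, and so for nearest neighbors.

\subsection{Least-Variance Matching}

Our matching takes as inputs a degree $\ell\ge0$ and positive semidefinite working variances $\hat W_g(x)$, which may depend on $U$. Put $L=(\log n)^2$ and $h=(L/n)^{1/q}$. All ties are resolved by fixed rules.

\emph{Step 1: cells.} Partition $\mathbb{R}^q$ into a grid of cubes of side $h$. Among the cubes that contain an observation, select a maximal family whose centers are at least $3h$ apart in the sup norm. Attach every occupied cube to a nearest selected cube. The units attached to one selected cube form a cell $A$. Let $x_A$ be the center of that cube, $N_s(A)$ the size of cohort $s$ in $A$, and $P_A(x)\in\mathbb{R}^d$ the vector of monomials of degree at most $\ell$ in $(x-x_A)/h$.

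\emph{Step 2: one linear program per cell.} For each $i\in A$, choose a distribution $\pi_i$ on the integer vectors $k$ with $0\le k_c\le N_{s_c}(A)\1(t_i^*\in\mathcal P_c)$. Denote its mean by $y_i$. Take a basic optimal solution of
\begin{equation}\label{e:lp}
\begin{split}
\min\ &\sum_{i\in A}\sum_k\pi_i(k)\,(\iota_i-k/M)'\hat W_{t_i^*}(X_i)(\iota_i-k/M)\\
\text{subject to }&\sum_{i\in A}P_A(X_i)(M\iota_{ic}-y_{ic})=0,\qquad c=1,\dots,G.
\end{split}
\end{equation}
If any program is infeasible, use nearest neighbors instead. We show that this has vanishing probability.

\emph{Step 3: rounding.} Draw independent $U_A$ uniform on $[0,1)$ and set
\[
K_{ic}=\Big\lfloor U_A+\sum_{j\in A,\,j\le i}y_{jc}\Big\rfloor-\Big\lfloor U_A+\sum_{j\in A,\,j<i}y_{jc}\Big\rfloor .
\]
Then $K_{ic}\in\{\lfloor y_{ic}\rfloor,\lceil y_{ic}\rceil\}$ has mean $y_{ic}$, and $\sum_{i\in A}K_{ic}=MN_{s_c}(A)$.

\emph{Step 4: assignment.} For each $c$, list the units of $A$, repeating unit $i$ consecutively $K_{ic}$ times. Deal the list cyclically to the units of cohort $s_c$ in $A$, as in McNaughton (1959). Each receives $M$ entries, which are distinct because $K_{ic}\le N_{s_c}(A)$.

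The result is an $M$-matching in which all matched units are within distance $5\sqrt q\,h$. With probability tending to one, each program has $O(L^{G+1})$ variables.

\section{Asymptotic Distribution and Inference}\label{s:asy}

The optimal variance is the value of a population matching problem. Let $\mathcal R_M$ be the set of laws of $(X,t^*,\omega)$ such that $(X,t^*)$ has its population law, $\E|\omega|^2<\infty$, and
\begin{equation}\label{e:R}
\omega=\iota-\kappa/M,\qquad \kappa\in\mathbb{Z}_+^G,\qquad \kappa_c=0\text{ unless }t^*\in\mathcal P_c,\qquad \E[\omega|X]=0,
\end{equation}
where $\iota_c=\1(t^*=s_c)$. For any law $\rho$ of $(X,t^*,\omega)$ let $J_W(\rho)=\E_\rho[\omega'W_{t^*}(X)\omega]$, and let $J_W^*=\min_{\mathcal R_M}J_W$. The minimum exists for regular $W$ by Lemma \ref{l:compact}. Define
\begin{equation}\label{e:V}
V_M^*=\E[\zeta^2]+J_\Sigma^*,\qquad \zeta=\sum_c\frac{\iota_c}{p_{s_c}}\big(\theta_c(X)-\theta_c\big).
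\end{equation}

\begin{theorem}[Lower bound]\label{t:lower}
Under Assumptions \ref{a:1}--\ref{a:4}, every balanced $M$-matching satisfies
\[\liminf_n n\E[(\hat\theta-\theta-B_n)^2]\ge V_M^*.\]
Moreover, if $\sqrt n(\hat\theta-\theta-B_n)\to_{\mathcal D}\xi$, then $\E[\xi^2]\ge V_M^*$.
\end{theorem}

The bound holds at each data generating process, even for a matching designed with knowledge of that process. To state attainment, call a regular $W$ \emph{aligned} if every minimizer of $J_W$ on $\mathcal R_M$ also minimizes $J_\Sigma$. Of course $W=\Sigma$ is aligned. Let $\hat\mu_{ic}$ be the mean of $Z_{jc}$ over the never-treated units $j$ in the cell of $i$, and let
\[
\hat V=\frac1n\sum_i\hat\psi_i^2,\qquad \hat\psi_i=\sum_c\frac{n}{N_{s_c}}\big\{\omega_{ic}(Z_{ic}-\hat\mu_{ic})-\iota_{ic}\hat\theta_c\big\}.
\]

\begin{theorem}[Attainment]\label{t:upper}
Let Assumptions \ref{a:1}--\ref{a:4} hold, and let $\sup_{x,g}\|\hat W_g(x)-W_g(x)\|\to_\P0$ for an aligned $W$. If $\ell\ge1$, suppose also that $e_{s_c}(X)\ge\eta$ for all $c$. Then least-variance matching is balanced, and:
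\begin{enumerate}
\item[(a)] $\sqrt n(\hat\theta-\theta-B_n)\to_{\mathcal D}\mathcal N(0,V_M^*)$ and $\hat V\to_\P V_M^*$.
\item[(b)] If each $\mu_c$ is H\"older of order $\beta\le\ell+1$, then $B_n=O_\P(h^\beta)+o_\P(n^{-1/2})$. In particular, if $\beta>q/2$,
\[\sqrt n(\hat\theta-\theta)\to_{\mathcal D}\mathcal N(0,V_M^*).\]
\end{enumerate}
\end{theorem}

Here H\"older of order $\beta$ means that the derivatives of order $\lceil\beta\rceil-1$ exist and are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$. No continuity of the covariate density or of the propensity scores is required.

When $\beta>q/2$ and $V_M^*>0$, the usual interval $\hat\theta\pm1.96(\hat V/n)^{1/2}$ is valid with no bias correction. By contrast, the nearest-neighbor bias is generally of order $n^{-2/q}$ even for smooth trends (Abadie and Imbens, 2006, Theorem 2). For merely Lipschitz trends, our bound $O_\P(h)$ is larger by a logarithmic factor than the bound $O_\P(n^{-1/q})$ in LV. Both bounds are $o_\P(n^{-1/2})$ exactly when $q=1$.

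\subsection{Choosing the Working Variance}

An aligned working variance can be learned from a negligible share of the data.

\begin{proposition}\label{p:pilot}
Let Assumptions \ref{a:1}--\ref{a:4} hold, with $e_g(X)\ge\eta$ for every cohort $g$ that lies in some pool. Then an independent pilot sample of any size $m\to\infty$ yields a $\hat W$ that converges uniformly in probability to an aligned $W$.
\end{proposition}

The overlap condition is automatic for never-treated pools. Setting aside $m=o(n)$ units as the pilot leaves the limiting variance unchanged.

In three leading cases no pilot is needed and $V_M^*$ is explicit. Suppose all comparisons use one pool $\mathcal P$, and that
\begin{equation}\label{e:forms}
k'\Sigma_g(x)k=\sum_t\sigma_t^2(x)F_t(k)^2,\qquad g\in\mathcal P,
\end{equation}
for unknown functions $\sigma_t^2\ge0$ and one of the following families of linear forms.
\begin{enumerate}
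\item[(i)] \emph{One comparison}: $G=1$ and the only form is $F_1(k)=k$.
\item[(ii)] \emph{Event study with permanent shocks}: $F_t(k)=\sum_{s=t-H}^tk_s$.
\item[(iii)] \emph{Event study with transitory shocks}: $F_t(k)=k_{t-H}-k_{t+1}$.
\end{enumerate}
In (ii) and (iii) the target is the share-weighted effect $H$ periods after adoption. There is one comparison for each cohort with $s+H\le T$, and $Z_s=(p_s/\bar p)(Y_{s+H}-Y_{s-1})$, where $\bar p$ is the total share of these cohorts. Coordinates are indexed by $s$, and absent coordinates are zero. Expanding $\sum_sk_s(Y_{s+H}-Y_{s-1})$ shows that a never-treated pool satisfies (ii) when its first differences are conditionally uncorrelated. It satisfies (iii) when its outcomes are a unit effect plus conditionally uncorrelated terms. Both cases allow heteroskedasticity in $x$ and $t$.

Let $V_\infty^*$ be defined as in \eqref{e:V}, with the infimum over real $\kappa\in\mathbb{R}_+^G$ in \eqref{e:R}. It does not depend on $M$. Put $\chi(y)=(y-\lfloor y\rfloor)(\lfloor y\rfloor+1-y)\in[0,1/4]$.

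\begin{proposition}\label{p:explicit}
Under Assumptions \ref{a:1}--\ref{a:4},
\[0\le V_M^*-V_\infty^*\le\frac{\E[\operatorname{tr}\Sigma_{t^*}(X)]}{4M^2}.\]
In cases (i)--(iii), the known matrix defined by $k'Wk=|k|^2+\sum_tF_t(k)^2$ is aligned. With $e_0=\sum_{g\in\mathcal P}e_g$ and $r_c=e_{s_c}/e_0$,
\[
V_M^*=V_\infty^*+\frac1{M^2}\sum_t\E\big[e_0(X)\sigma_t^2(X)\,\chi\big(MF_t(r(X))\big)\big].
\]
\end{proposition}

\subsection{Efficiency}

Consider LV's setting: one cohort $s$, the never-treated pool, and a post-minus-pre contrast $Z$. Write $r=e_s/e_\infty$ and $\sigma_0^2(x)=\V[Z|X=x,t^*=\infty]$, and suppress the argument $X$. LV's Theorem 3 states that, under their Assumptions 1--5, nearest-neighbor matching gives $\sqrt n(\hat\theta-\theta-B_n)\to_{\mathcal D}\mathcal N(0,V_{\sf NN})$, where
\begin{align*}
V_{\sf NN}&=V_{\sf SEB}+\frac{\E\big[e_\infty\sigma_0^2\{Mr+(\alpha(M,q)-M^2)r^2\}\big]}{p_s^2M^2},\\
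V_{\sf SEB}&=\E[\zeta^2]+\E[e_s\Sigma_s]+\frac{\E[e_\infty\sigma_0^2r^2]}{p_s^2}.
\end{align*}
Here $V_{\sf SEB}$ is the two-group bound of Sant'Anna and Zhao (2020). The constant $\alpha(M,q)$ is the limiting second moment of the rescaled mass of a catchment area, whose limiting mean is $M$ (Chen and Han, 2024, Theorem 4.1). Hence $\alpha(M,q)\ge M^2$.

\begin{corollary}\label{c:nn}
In this setting, under Assumptions \ref{a:1}--\ref{a:4}, least-variance matching with $\hat W=1$ and $\ell=0$ has limiting variance
\[
V_M^*=V_{\sf SEB}+\frac{\E[e_\infty\sigma_0^2\chi(Mr)]}{p_s^2M^2}<V_{\sf NN}\qquad\text{for all }M\text{ and }q.
\]
It equals $V_{\sf SEB}$ if and only if $Mr(X)$ is almost surely an integer. If $r(X)$ has a density, then $M^2(V_M^*-V_{\sf SEB})\to\E[e_\infty\sigma_0^2]/(6p_s^2)$ as $M\to\infty$.
\end{corollary}

A never-treated unit at $x$ must be used $Mr(x)$ times on average. Nearest-neighbor counts fluctuate around this value with variance at least $Mr(x)$ in the limit, which produces the $1/M$ loss. The only unavoidable fluctuation is rounding to an integer, and its variance is at most $1/4$.

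\begin{remark}[Scope]
$V_M^*$ is optimal for the estimators \eqref{e:est}, with the contrasts and their aggregation weights taken as given. It is not a bound for all estimators. Real-valued weights avoid the rounding loss, and optimizing the contrasts can lower the variance further (Chen, Sant'Anna and Xie, 2025).
\end{remark}

\section{Examples}\label{s:ex}

The numbers in this section are limiting values computed from the formulas, with $M=1$.

\emph{One cohort.} The constant-effect design in LV's Section 5.2 has $X$ uniform on $[-1/2,1/2]$, $r(x)=\exp(x)$, $p_s=1/2$ and unit conditional variances. Since $\alpha(1,1)=3/2$,
\[
V_{\sf NN}=1+12\sinh\tfrac12\approx7.25,\qquad V_1^*=4+16\log\cosh\tfrac14\approx4.49,\qquad V_{\sf SEB}=8\sinh\tfrac12\approx4.17.
\]
Choosing the single match well closes 89\% of the gap to the efficiency bound.

\emph{Two cohorts.} Take cohorts 2 and 3, $r_2=r_3=1/2$, and equal constant $\sigma_t^2$. Taken alone, each cohort should use half of the never-treated units once. The two halves may coincide or be disjoint, and the never-treated contribute a variance proportional to $\sum_t\E[F_t(\kappa)^2|t^*=\infty]$. With transitory shocks and $H=0$, this sum is 1 if the halves coincide and 2 if they are disjoint. With permanent shocks and $H=1$, it is 3 if they coincide and 2 if they are disjoint. So optimizing each cohort separately is not enough, and avoiding reuse can double this part of the variance.

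\section{Conclusion}\label{s:con}

With the number of matches held fixed, the best variance of a matched DiD estimator is the value of an integer-constrained population problem, and small linear programs attain it. Relative to nearest neighbors, the efficiency loss falls from at least order $M^{-1}$ to at most order $M^{-2}$, and the matching bias is negligible for sufficiently smooth trends. The pooling bias, in contrast, survives every choice of never-treated matches.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abadie, A. and G. W. Imbens (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Armstrong, T. B. and M. Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.

Callaway, B. and P. H. C. Sant'Anna (2021). Difference-in-differences with multiple time periods. \emph{Journal of Econometrics} 225, 200--230.

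Chen, S. and F. Han (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758, version of May 2026.

Chen, X., P. H. C. Sant'Anna and H. Xie (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.

Deville, J.-C. and Y. Till\'e (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 893--912.

Hansen, B. B. and S. O. Klopfer (2006). Optimal full matching and related designs via network flows. \emph{Journal of Computational and Graphical Statistics} 15, 609--627.

Holzmann, H. and A. Meister (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Hui, L. L. and K. W. Chan (2026). Rematching estimators for average treatment effects. arXiv:2610.30560.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{Journal of Machine Learning Research} 21(62), 1--54.

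Lin, Z., P. Ding and F. Han (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.

Liu, Y. (2026). Matched triple-differences: a framework for covariate adjustment. arXiv:2610.04223.

Liu, Y. and G. Vazquez-Bare (2026). Post-matching two-way fixed effects estimation. arXiv:2602.13453.

Madow, W. G. (1949). On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics} 20, 333--354.

McNaughton, R. (1959). Scheduling with deadlines and loss functions. \emph{Management Science} 6, 1--12.

Meng, X., A. Smith and L. Miratrix (2025). Variance estimation after matching or re-weighting. arXiv:2506.11317.

Pag\`es, G. and B. Wilbertz (2012). Intrinsic stationarity for vector quantization: foundation of dual quantization. \emph{SIAM Journal on Numerical Analysis} 50, 747--780.

Sant'Anna, P. H. C. and J. Zhao (2020). Doubly robust difference-in-differences estimators. \emph{Journal of Econometrics} 219, 101--122.

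Wang, Y. and J. R. Zubizarreta (2019). Large sample properties of matching for balance. arXiv:1905.11386.
\endgroup

\appendix

\section{Auxiliary Results}

Below, $C$ is a constant that does not depend on $n$ and may change between uses, and ``w.h.p.'' means with probability tending to one. Let $\rho_n$ be the empirical law of $(X_i,t_i^*,\omega_i)$, and let $Q_n=n^{-1}\sum_i|\omega_i|^2$. For $z\in\mathbb{R}_+^G$, let $\mathrm{rd}(z)$ round each coordinate independently to its floor or ceiling so that its mean is $z$.

If $W$ is regular, compactness gives $|k|^2\le Ck'W_g(x)k$ on $\mathbb{R}_+^G$. Since $\iota$ is bounded,
\begin{equation}\label{e:coer}
|\omega|^2\le C\big(1+\omega'W_g(x)\omega\big)\qquad\text{whenever }\omega=\iota-k,\ k\in\mathbb{R}^G_+.
\end{equation}

\begin{lemma}\label{l:compact}
Let Assumptions \ref{a:1}--\ref{a:4} hold and let $W$ be regular. Then $J_W$ attains a finite minimum on $\mathcal R_M$. Every balanced $M$-matching satisfies $J_W(\rho_n)\ge J_W^*-o_\P(1)$. If in addition $W$ is aligned and $J_W(\rho_n)\le J_W^*+o_\P(1)$, then $J_\Sigma(\rho_n)\to_\P J_\Sigma^*$.
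\end{lemma}

\begin{lemma}\label{l:cells}
Let Assumptions \ref{a:1} and \ref{a:3} hold.
\begin{enumerate}
\item[(a)] If $u(X,t^*)$ is bounded and $\E[u|X]=0$, then $\max_A|\sum_{i\in A}P_A(X_i)u(X_i,t_i^*)|=o_\P(L)$.
\item[(b)] W.h.p., every cell has at most $CL$ units and, for each $g$ with $e_g(X)\ge\eta$,
\[\Gamma_g(A):=\sum_{i\in A:\,t_i^*=g}P_A(X_i)P_A(X_i)'\succeq(L/C)I.\]
In particular $N_g(A)\ge L/C$ for such $g$, and there are at most $Cn/L$ cells.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:value}
Under the conditions of Theorem \ref{t:upper}, w.h.p.\ all the programs \eqref{e:lp} are feasible, and the sum of their values is at most $n(J_W^*+o_\P(1))$.
\end{lemma}

\section{Proofs of Main Results}

\subsection*{Proof of Proposition \ref{p:pool}}

Call the two cohorts $s$ and $s'$. As $\mathcal X$ is compact, some polynomial $\phi$ has $\E[\phi(X)|t^*=s]-\E[\phi(X)|t^*=s']=1$. Put $b_s=1/p_s$, $b_{s'}=-1/p_{s'}$, and $b_g=0$ for all other $g\in\{1,\dots,T+1,\infty\}$. Let
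\[Y_{it}=(b_t-b_{t+1})\phi(X_i)+\tau D_{it}+u_{it},\]
with standard normal $u_{it}$ independent of each other and of $\mathcal D_n$. Assumptions \ref{a:1} and \ref{a:2} hold.

Let $\ddot D_{it}$ be the weighted residual of $D_{it}$ on unit and period effects. Let $\bar b$ and $\bar\phi$ be the $w$-weighted means of $b_{t_i^*}$ and $\phi(X_i)$. Since $\sum_t(b_t-b_{t+1})=0$ and $\sum_t(b_t-b_{t+1})D_{it}=b_{t_i^*}$, we have $\sum_t(b_t-b_{t+1})\ddot D_{it}=b_{t_i^*}-\bar b$. Using $w_ib_{t_i^*}=b_{t_i^*}$,
\[
\E[\hat\tau-\tau|\mathcal D_n]=\frac{\sum_ib_{t_i^*}(\phi(X_i)-\bar\phi)}{\sum_{i,t}w_i\ddot D_{it}^2}.
\]
The numerator is $n(1+o_\P(1))$, because $\E[b_{t^*}\phi(X)]=1$, $\E[b_{t^*}]=0$ and $|\bar\phi|\le\sup_{\mathcal X}|\phi|$. The denominator is positive once both cohorts are sampled, and is at most $\sum_{i,t}w_iD_{it}^2\le nT$. Given $\mathcal D_n$, $\hat\tau$ is symmetric about its mean, which proves the claim. $\square$

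\subsection*{Proof of Theorem \ref{t:lower}}

Put $\varepsilon_{ic}=(Z_{ic}-\E[Z_{ic}|X_i,t_i^*])/p_{s_c}$ and $\tilde\omega_{ic}=\omega_{ic}np_{s_c}/N_{s_c}$. By \eqref{e:id},
\begin{gather*}
\xi_n:=\sqrt n(\hat\theta-\theta-B_n)=S_{1n}+S_{2n},\\
S_{1n}=\sum_c\frac{\sqrt n}{N_{s_c}}\sum_i\iota_{ic}(\theta_c(X_i)-\theta_c),\qquad S_{2n}=\frac1{\sqrt n}\sum_i\tilde\omega_i'\varepsilon_i.
\end{gather*}
The term $S_{1n}$ is $\mathcal D_n$-measurable and converges in law to $\mathcal N(0,\E[\zeta^2])$. Given $\mathcal D_n$, the $\varepsilon_i$ are independent and centered, with covariances $\Sigma_{t_i^*}(X_i)$ and bounded fourth moments. Let $v_n=\V[S_{2n}|\mathcal D_n]$. Then $|v_n-J_\Sigma(\rho_n)|\le o_\P(1)Q_n$, so by \eqref{e:coer},
\begin{equation}\label{e:vn}
1+v_n=(1+o_\P(1))(1+J_\Sigma(\rho_n)).
\end{equation}
Lemma \ref{l:compact} gives $v_n\ge J_\Sigma^*-o_\P(1)$. Therefore
\begin{equation}\label{e:trunc}
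\lim_{b\to\infty}\liminf_n\E[(S_{1n}^2+v_n)\wedge b]\ge V_M^*.
\end{equation}
Since $\E[\xi_n^2|\mathcal D_n]=S_{1n}^2+v_n$, the first claim follows.

Now suppose $\xi_n\to_{\mathcal D}\xi$, so that $S_{2n}$ is tight. By \eqref{e:coer} and \eqref{e:vn}, there are events $E_n\in\mathcal D_n$ with $\P[E_n]\to1$ on which $\E[S_{2n}^4|\mathcal D_n]\le CQ_n^2\le C(1+v_n)^2$. On $E_n\cap\{v_n\ge1\}$, the Paley--Zygmund inequality gives $\P[S_{2n}^2\ge v_n/2|\mathcal D_n]\ge1/C$. Hence $v_n$ is tight.

Let $E_{n,R}=E_n\cap\{v_n\le R,\ |S_{1n}|\le R\}$. For fixed $R$, the variables $\xi_n\1_{E_{n,R}}$ have fourth moments at most some $C_R$. So for every $b'>0$,
\[
\E[(S_{1n}^2+v_n)\1_{E_{n,R}}]=\E[\xi_n^2\1_{E_{n,R}}]\le\E[\xi_n^2\wedge b']+C_R/b'.
\]
Letting $n\to\infty$ and then $b'\to\infty$, the upper limit of the left side is at most $\E[\xi^2]$. Thus
\[\liminf_n\E[(S_{1n}^2+v_n)\wedge b]\le\E[\xi^2]+b\limsup_n\P[E_{n,R}^c].\]
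Let $R\to\infty$, then $b\to\infty$, and use \eqref{e:trunc}. $\square$

\subsection*{Proof of Theorem \ref{t:upper}}

We work on the event, which holds w.h.p., that all programs are feasible and Lemma \ref{l:cells}(b) applies. Matched units are within distance $Ch$, so the matching is balanced.

\emph{Cost of rounding.} Program \eqref{e:lp} has nonnegative variables and $|A|+Gd$ equality constraints. A basic solution therefore has at most $|A|+Gd$ positive entries. Each $\pi_i$ has at least one, so all but at most $Gd$ of the $\pi_i$ are point masses, and for these $K_i=y_i$. Hence
\begin{equation}\label{e:round}
\sum_{i\in A}|K_i-y_i|\le C\text{ for every }A,\qquad \frac1n\sum_i|K_i-y_i|^2\le C/L.
\end{equation}
By Jensen's inequality, replacing each $\pi_i$ by its mean does not raise the objective. Minkowski's inequality, \eqref{e:round} and Lemma \ref{l:value} then give $J_{\hat W}(\rho_n)\le J_W^*+o_\P(1)$. By \eqref{e:coer}, $|J_{\hat W}(\rho_n)-J_W(\rho_n)|\le o_\P(1)(1+J_W(\rho_n))$. It follows that $J_W(\rho_n)\le J_W^*+o_\P(1)$ and $Q_n=O_\P(1)$. By Lemma \ref{l:compact} and \eqref{e:vn}, both $J_\Sigma(\rho_n)$ and $v_n$ converge in probability to $J_\Sigma^*$.

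\emph{Normality.} Use the decomposition in the previous proof. As $\max_i|\omega_i|\le CL$, the conditional fourth moments of the summands of $S_{2n}$ add up to $O_\P(L^4/n)=o_\P(1)$. Lyapunov's theorem, applied given $\mathcal D_n$, yields $\E[\exp(\mathrm{i}uS_{2n})|\mathcal D_n]\to_\P\exp(-u^2J_\Sigma^*/2)$. Multiply by $\exp(\mathrm{i}uS_{1n})$ and take expectations to obtain $\xi_n\to_{\mathcal D}\mathcal N(0,V_M^*)$.

\emph{Variance estimation.} By \eqref{e:id},
\[\psi_i:=\sum_cp_{s_c}^{-1}\{\omega_{ic}(Z_{ic}-\mu_c(X_i))-\iota_{ic}\theta_c\}=\zeta_i+\omega_i'\varepsilon_i.\]
Given $\mathcal D_n$, $n^{-1}\sum_i\psi_i^2$ has mean $n^{-1}\sum_i\zeta_i^2+J_\Sigma(\rho_n)$ and variance at most $CL^4/n$. So it converges in probability to $V_M^*$.

Uniform continuity of $\mu_c$ and $N_\infty(A)\ge L/C$ give $\max_i\E[(\hat\mu_{ic}-\mu_c(X_i))^2|\mathcal D_n]=o(1)$. With $Q_n=O_\P(1)$, this implies $n^{-1}\sum_i\omega_{ic}^2(\hat\mu_{ic}-\mu_c(X_i))^2=o_\P(1)$. Also $\hat\theta_c\to_\P\theta_c$: its matching bias vanishes by uniform continuity, and its other two terms are $O_\P(n^{-1/2})$. Finally, $n/N_{s_c}\to_\P1/p_{s_c}$ and $n^{-1}\sum_i\omega_{ic}^2(Z_{ic}-\mu_c(X_i))^2=O_\P(1)$. Thus $n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_\P(1)$, which completes (a).

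\emph{Bias.} Write
\[
B_n=\sum_c\frac1{N_{s_c}}\sum_A\sum_{i\in A}\Big(\iota_{ic}-\frac{y_{ic}}M\Big)\mu_c(X_i)+\sum_A\sum_c\sum_{i\in A}\frac{y_{ic}-K_{ic}}{MN_{s_c}}\mu_c(X_i).
\]
In the first term, subtract from $\mu_c$ its Taylor polynomial of degree $\lceil\beta\rceil-1\le\ell$ at a sample point of $A$. By the constraint in \eqref{e:lp}, this leaves the sum unchanged. As $\mathcal X$ is convex, the remainder is at most $Ch^\beta$. Since $\sum_i|\iota_{ic}-y_{ic}/M|=2N_{s_c}$, the first term is $O(h^\beta)$.

Given the sample and the solutions of the programs, the second term is a sum over cells of independent centered variables. By \eqref{e:round}, each is bounded by $C/\min_cN_{s_c}$. The conditional variance is thus $O_\P(1/(nL))$, and the term is $o_\P(n^{-1/2})$. If $\beta>q/2$, then $h^\beta=(L/n)^{\beta/q}=o(n^{-1/2})$. $\square$

\subsection*{Proof of Proposition \ref{p:pilot}}

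For a cohort in no pool, set $\hat W_g=W_g=I$. For the others, set $W_g=\Sigma_g$. Cohorts in no pool have $\omega=\iota$, so $J_W-J_\Sigma$ is constant on $\mathcal R_M$ and $W$ is aligned.

Take a grid of side $m^{-1/(4q)}$. For $x\in\mathcal X$, consider the block formed by the cube containing $x$ and all adjacent cubes. Let $\hat W_g(x)$ be the sample covariance of $(Z_c/\hat p_{s_c})_c$ over the pilot units of cohort $g$ in that block, where $\hat p$ denotes pilot shares. There are $O(m^{1/4})$ blocks. By \eqref{e:ball} below, each has an expected number of at least $m^{3/4}/C$ such units. For any fixed tolerance, Chebyshev's inequality and a union bound show that all first and second sample moments of $Z$ are within that tolerance of their block expectations, except with probability $O(m^{-1/2})$. By uniform continuity, the block expectations converge to the conditional moments at $x$, uniformly in $x$. $\square$

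\subsection*{Proof of Proposition \ref{p:explicit}}

Relaxing a constraint cannot raise the minimum, so $V_\infty^*\le V_M^*$. If a real-valued $\kappa$ is feasible, so is $\mathrm{rd}(\kappa)$. The rounding errors are conditionally independent and centered, with variances at most $1/4$. They raise $J_\Sigma$ by at most $\E[\operatorname{tr}\Sigma_{t^*}(X)]/(4M^2)$.

With a common pool, $\E[\omega|X]=0$ says that $\E[\kappa|X,t^*\in\mathcal P]=Mr(X)$. For any feasible $\kappa$, real or integer, \eqref{e:forms} gives
\[
J_\Sigma=\E[\iota'\Sigma_{t^*}\iota]+\E[e_0r'\Sigma_\infty r]+\frac1{M^2}\sum_t\E\big[e_0\sigma_t^2\,\V[F_t(\kappa)|X,t^*\in\mathcal P]\big].
\]
The relaxed problem is solved by $\kappa=Mr(X)$ on the pool, for which the last term is zero. An integer variable $N$ with mean $y$ satisfies
\[\V[N]-\chi(y)=\E[(N-\lfloor y\rfloor)(N-\lfloor y\rfloor-1)]\ge0,\]
with equality if $N\in\{\lfloor y\rfloor,\lceil y\rceil\}$.

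One law gives equality simultaneously for all forms $F_t$ and all coordinates. Let $U_0$ be uniform on $[0,1)$ and $y=Mr(X)$. On the pool, take $\kappa_s=\lfloor U_0+y_s\rfloor$ in cases (i) and (iii). In case (ii), take $\kappa_s=\lfloor U_0+\sum_{s'\le s}y_{s'}\rfloor-\lfloor U_0+\sum_{s'<s}y_{s'}\rfloor$. Each form and each coordinate then equals $\lfloor U_0+b\rfloor-\lfloor U_0+b'\rfloor$ for some $b,b'$ depending on $X$. This has mean $b-b'$ and equals its floor or ceiling. The formula for $V_M^*$ follows.

The same calculation applies to $J_W$, where every form has a positive coefficient. So a minimizer of $J_W$ attains the variance bound for every $F_t$ almost surely, and hence minimizes $J_\Sigma$. $\square$

\subsection*{Proof of Corollary \ref{c:nn}}

This is case (i) with $\sigma_1^2=\sigma_0^2/p_s^2$, and the previous proof shows $V_\infty^*=V_{\sf SEB}$. Rescaling $W$ does not affect alignment, so Theorem \ref{t:upper} applies with $\hat W=1$. The strict inequality follows from $\alpha(M,q)\ge M^2$, $\sigma_0^2>0$, $\P[r(X)>0]>0$ and $\chi(y)<y$ for $y>0$. The function $\chi$ vanishes exactly on the integers, has period one and integrates to $1/6$ over a period. Hence $\int\chi(My)f(y)\,dy\to\frac16\int f$ for step functions $f$, and by approximation for all integrable $f$. Take $f$ to be the density of $r(X)$ times $\E[e_\infty\sigma_0^2|r(X)=y]$. $\square$

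\section{Proofs of Auxiliary Results}

\subsection*{Proof of Lemma \ref{l:compact}}

The set $\mathcal R_M$ is nonempty: take $\kappa=\1(t^*=\infty)\,\mathrm{rd}\big((Me_{s_c}(X)/e_\infty(X))_c\big)$, which is bounded.

Let $\nu_n$ be nonrandom laws on the closed set of triples $(x,g,\omega)$, $x\in\mathcal X$, that satisfy the first three conditions in \eqref{e:R}. Suppose their $(x,g)$-marginals converge weakly to the population law, and $\int\omega\phi(x)\,d\nu_n\to0$ for every monomial $\phi$.

Consider any subsequence on which $J_W(\nu_n)$ is bounded. By \eqref{e:coer}, $\int|\omega|^2d\nu_n$ is bounded. So a further subsequence converges weakly to some $\nu$ with finite second moment, and $\omega$ is uniformly integrable along it. Thus $\int\omega\phi(x)\,d\nu=0$ for all polynomials $\phi$. These are dense in $C(\mathcal X)$, so $\E_\nu[\omega|X]=0$ and $\nu\in\mathcal R_M$. The integrand of $J_W$ is continuous and nonnegative, so $\liminf J_W(\nu_n)\ge J_W(\nu)$ along this subsequence. Therefore $\liminf_nJ_W(\nu_n)\ge\inf_{\mathcal R_M}J_W$. Applying the argument to a minimizing sequence in $\mathcal R_M$ shows that the infimum is attained.

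Suppose also that $J_W(\nu_n)\to J_W^*$ and $W$ is aligned. Each such limit $\nu$ then minimizes $J_W$, and hence $J_\Sigma$. Weak convergence together with $J_W(\nu_n)\to J_W(\nu)$ makes $\omega'W_g(x)\omega$ uniformly integrable. By \eqref{e:coer}, so are $|\omega|^2$ and $\omega'\Sigma_g(x)\omega$. Thus $J_\Sigma(\nu_n)\to J_\Sigma(\nu)=J_\Sigma^*$ along the subsequence, and so along the whole sequence.

For the random laws $\rho_n$, the marginals converge almost surely. The remaining hypotheses are countably many convergences in probability, so every subsequence has a further subsequence on which they all hold almost surely. The nonrandom statements apply there, which proves both claims in probability. $\square$

\subsection*{Proof of Lemma \ref{l:cells}}

By maximality, every occupied cube has its center within sup distance $2h$ of a selected center. So a cell consists of the units in at most $5^q$ cubes. By the $3h$ separation, it contains all units in the block of $3^q$ cubes around its selected cube.

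Fix a bounded function $u$, a cube $Q$ meeting $\mathcal X$, a grid center $z$ within sup distance $2h$ of the center of $Q$, and a monomial $\phi$ of degree at most $2\ell$. The variables $\1(X_i\in Q)\phi((X_i-z)/h)u(X_i,t_i^*)$ are i.i.d.\ and bounded, with variance at most $CL/n$. By Bernstein's inequality, for $0<\epsilon<1$ their sum is within $\epsilon L$ of its mean except with probability $2\exp(-\epsilon^2L/C)$. There are $O(n)$ choices of $(Q,z,\phi)$ and $L=(\log n)^2$. Hence all these sums are within $o_\P(L)$ of their means, uniformly. Adding over the cubes of a cell gives (a) and the upper bound in (b).

Let $B(x_0,r_0)\subset\mathcal X$ and $\Delta=\operatorname{diam}\mathcal X$. For $x\in\mathcal X$ and $h\le\Delta$, convexity gives
\begin{equation}\label{e:ball}
x+(h/\Delta)\big(B(x_0,r_0)-x\big)\subset\mathcal X\cap B(x,h).
\end{equation}
So the block around any cube meeting $\mathcal X$ contains, up to a null set, a ball in $\mathcal X$ of radius $r_0h/\Delta$. Its expected Gram matrix for cohort $g$ is therefore at least $(L/C)\int_BP(v)P(v)'dv$. Here $P$ is the vector of monomials of degree at most $\ell$, and $B\subset[-3/2,3/2]^q$ is a ball of radius $r_0/\Delta$. This integral is positive definite and continuous in the center of $B$, so its smallest eigenvalue is bounded away from zero. The concentration bound with $u=\1(t^*=g)$ completes (b). $\square$

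\subsection*{Proof of Lemma \ref{l:value}}

We truncate and thin an optimal population solution, and then restore exact balance using the never-treated units.

Let $\kappa$ attain $J_W^*$. Fix $R\ge1$ and $\gamma\in(0,1)$. Let $\kappa^0=I\kappa\1(|\kappa|\le R)$, where $I$ is an independent Bernoulli$(1-\gamma)$ variable. The quantity
\[\delta=\E|\kappa-\kappa^0|^2+\gamma R\]
can be made arbitrarily small by taking $R$ large and then $\gamma$ small. In this proof, constants $C$ do not depend on $R$ or $\gamma$, while $o_\P$ terms may. Define
\[
m(X,t^*)=\E[\kappa^0|X,t^*],\qquad b_c(X)=\E[M\iota_c-\kappa_c^0|X].
\]
Since $\E[\kappa_c|X]=Me_{s_c}(X)$, we have $\gamma Me_{s_c}\le b_c\le M$. Since $\kappa-\kappa^0$ is integer-valued, $\E[b_c]=\E[\kappa_c-\kappa^0_c]\le\delta$.

Given the sample, let $\kappa_i^0$ have the conditional law of $\kappa^0$ at $(X_i,t_i^*)$, with mean $m_i$. Write $\E_*$ for expectation over these auxiliary draws and the roundings below. We take $\pi_i$ to be the law of $\kappa_i^1+\mathrm{rd}(z_i)$. Here $\kappa_i^1$ is $\kappa_i^0$ with some coordinates set to zero, and $z_i$ vanishes unless $t_i^*=\infty$.

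\emph{Case $\ell\ge1$.} Let $\kappa_i^1=\kappa_i^0$. The function $u_c=M\iota_c-m_c-\1(t^*=\infty)b_c/e_\infty$ is bounded and has $\E[u_c|X]=0$. For never-treated $i\in A$, set
\[
z_{ic}=\frac{b_c(X_i)}{e_\infty(X_i)}+P_A(X_i)'\Gamma_\infty(A)^{-1}\sum_{j\in A}P_A(X_j)u_c(X_j,t_j^*).
\]
Then $\sum_{i\in A}P_A(X_i)z_{ic}=\sum_{i\in A}P_A(X_i)(M\iota_{ic}-m_{ic})$, which is the constraint in \eqref{e:lp}. The first term of $z_{ic}$ lies in $[\gamma M\eta,M/\eta]$, and the second is uniformly $o_\P(1)$ by Lemma \ref{l:cells}. So $0\le z_{ic}\le C$ w.h.p. The cap on $k_c$ holds w.h.p., because the counts are at most $R+C$ while $N_{s_c}(A)\ge L/C$.

\emph{Case $\ell=0$.} Call $(A,c)$ sparse if $N_{s_c}(A)\le\gamma L$. For $i\in A$, let $\kappa_{ic}^1=0$ if $(A,c)$ is sparse, and $\kappa_{ic}^1=\kappa_{ic}^0$ otherwise. For never-treated $i\in A$, set
\[
z_{ic}=\frac{MN_{s_c}(A)-\sum_{j\in A}\E_*\kappa_{jc}^1}{N_\infty(A)}.
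\]
The constraint in \eqref{e:lp} holds, and $z_{ic}\le C$ w.h.p. The bounded function $m_c-(1-\gamma)M\iota_c$ has nonpositive conditional mean given $X$. Lemma \ref{l:cells}(a), applied to its conditionally centered version, gives uniformly in $A$
\begin{equation}\label{e:thin}
\sum_{j\in A}m_{jc}\le(1-\gamma)MN_{s_c}(A)+o_\P(L).
\end{equation}
So w.h.p., every pair that is not sparse has $z_{ic}\ge0$, and its counts are at most $R+C\le N_{s_c}(A)$. A sparse pair has $0\le z_{ic}\le N_{s_c}(A)$ once $N_\infty(A)\ge M$, so rounding respects its cap too.

\emph{Cost.} In both cases the programs are feasible w.h.p. Summing \eqref{e:thin} over the at most $Cn/L$ sparse pairs gives
\[
\frac1n\sum_{i,c}\E_*(\kappa_{ic}^0-\kappa_{ic}^1)\le C\gamma+o_\P(1),\qquad \frac1n\sum_i\E_*|\kappa_i^0-\kappa_i^1|^2\le C\gamma R+o_\P(1).
\]
Both left sides are zero when $\ell\ge1$. The constraint for the constant monomial and the law of large numbers give
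\[
\frac1n\sum_iz_{ic}=\frac1n\sum_i(M\iota_{ic}-\E_*\kappa_{ic}^1)\le\E[b_c]+C\gamma+o_\P(1).
\]
Because $0\le z_{ic}\le C$, we have $\E_*|\mathrm{rd}(z_i)|^2\le C\sum_cz_{ic}$. Together these bounds yield
\[\frac1n\sum_i\E_*|\kappa_i^1+\mathrm{rd}(z_i)-\kappa_i^0|^2\le C\delta+o_\P(1).\]

By the law of large numbers and the uniform convergence of $\hat W$, the average objective evaluated at the laws of the $\kappa_i^0$ converges in probability to $\E[(\iota-\kappa^0/M)'W_{t^*}(X)(\iota-\kappa^0/M)]$. By Minkowski's inequality, the square root of this limit is at most $\sqrt{J_W^*}+C\sqrt\delta$. A second use of Minkowski's inequality bounds the total objective at our feasible point by $n(\sqrt{J_W^*}+C\sqrt\delta+o_\P(1))^2$. The optimal values do not depend on $R$ or $\gamma$, and $\delta$ is arbitrarily small, so the lemma follows. $\square$

\end{document}
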